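# Auditing Discrimination from Polynomially Fewer Samples than Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A predictive model can be audited for disparate impact by computing the influence function of a discrimination metric and aggregating it into a proxy score for each feature. With $k$ possible inputs, the existing guarantee requires order $k/\epsilon^2$ samples for accuracy $\epsilon$. The best estimators of comparable functionals save a factor of $\log k$. In this paper, we show that the saving can be polynomial. When every feature has overlap, the sample complexity of estimating all absolute proxy scores to a fixed accuracy $\epsilon$ is $k^{1-\exp(-\Theta(1/\epsilon))}$. No model is assumed for the outcome. We obtain this from a stronger generalization bound for influence functions under five discrimination metrics, together with a matching lower bound.

## 1. Introduction

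A predictive model that never sees a sensitive attribute can still treat two groups differently, because other features stand in for that attribute. Wang, Ustun and Calmon (henceforth WUC) proposed to locate such proxies through the influence function $\psi$ of a discrimination metric, which they aggregate into one *proxy score* per feature. Their generalization bound (WUC, Proposition 5) states that, with $m$ samples and $k$ possible inputs, with probability at least $1-\beta$,

$$\|\widehat\psi-\psi\|_1\lesssim \varepsilon_0\triangleq\sqrt{\frac{k-\log\beta}{m}}.\tag{1}$$

Take, for example, a credit model with $d$ binary features, so that $k=2^d$. The bound (1) is uninformative until the auditor has more records than there are possible applications. If $m=k^{1-\kappa}$ for a small $\kappa>0$, almost every input is missing from the data, and in general $\psi$ cannot be recovered.

In this paper, we show that the proxy scores can be recovered anyway. Scoring a feature requires *overlap*: each of its values must be reasonably likely given the other features. When this holds for all features, the input distribution can be learned up to constant factors, in an average sense, from polynomially fewer than $k$ samples. That rough knowledge lets us extract the scores from the few inputs that occur repeatedly. We make three contributions.

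1. We strengthen (1) in Proposition 3. A single estimator satisfies (1) in $L_2$ and, under overlap, has much smaller error on proxy scores and other Lipschitz statistics of $\psi$.
2. We give an iterative convex procedure that learns the required approximation of the input distribution (Proposition 2).
3. We prove matching lower bounds for each metric, outside a narrow range of sample sizes (Proposition 4 and Corollary 1).

| Samples | Bound (1) | Polynomial-approximation benchmark | This paper (upper and lower bound) |
|---|---|---|---|
| $m\ge kd$ | $\sqrt{k/m}$ | $\sqrt{k/(md)}$ | $\sqrt{k/(md)}$ |
| $m=k$ | trivial | $1/\sqrt d$ | $(\log d)/d$ |
| $m=k/d^A$, fixed $A\ge1$ | trivial | trivial | $(\log d)/d$ |
| $m=k^{1-\kappa}$, fixed $\kappa$ | trivial | trivial | $1/\log(2+1/\kappa)$ |

Table 1: Order of the error in the absolute proxy scores of $d$ binary features with overlap, at fixed confidence and for large $d$.

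### Related Work

The framework, the closed forms of $\psi$ and the proxy scores are due to WUC. Wang et al. (2019) use the same influence functions to repair classifiers.

Many functionals of a distribution on $k$ symbols can be estimated from order $k/\log k$ samples (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). For Lipschitz additive functionals, Hao and Orlitsky (2019) obtain the optimal complexity $k/(\epsilon^2\log k)$. Proxy scores are additive over small groups of symbols, so we use their rate as the benchmark in Table 1.

The closest problem is estimation of an average treatment effect with a discrete covariate. Zeng et al. (2024) show that order $k/\log k$ samples are necessary, and Tan and Syrgkanis (2026) report a matching estimator. These works assume overlap for the treatment alone. Our results show that this barrier disappears when every feature has overlap. For binary features, this is the "unbiasedness" condition that Klivans and Meka (2017) use for graphical models.

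Several of our tools are borrowed. Unbiased estimation of approximating polynomials and moment-matching priors come from Lepski et al. (1999) and Cai and Low (2011). Localizing with a pilot sample and fitting a distribution to the estimates follow Han et al. (2018). Tian et al. (2017) obtain accuracy $1/L$ from $L$ moments of a population of coins. We also use low-degree Fourier estimation (Linial et al., 1993), truncation (Catoni, 2012) and Chebyshev extrapolation (Wu and Yang, 2019). To our knowledge, Algorithm 1 and the construction in Appendix B.4 are new.

## 2. Framework

The audited model is a known function $h(x)=P_{\hat Y|X}(1|x)$ on $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, where $2\le|\mathcal X_j|\le q$ and $k=|\mathcal X|$. The sensitive attribute $S$ and the outcome $Y$ are binary. We write $P_0=P_{X|S=0}$, and $\|\cdot\|_p$ denotes the norm of $L_p(P_0)$.

As in WUC, the auditor observes $m$ i.i.d. pairs $(X,Z)$, whose meaning depends on the metric:

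- For calibration error (CAL) and the false discovery, false negative and false positive rates (FDR, FNR, FPR), the samples come from the group $S=0$, and $Z=Y$.
- For distribution alignment (DA) with weight $\lambda$, the samples come from the whole population, and $Z=S$.

Let $a$ be the law of $(X,Z)$, let $P$ be its $X$-marginal, and let $\eta(x)=\Pr(Z=1|X=x)$.

### 2.1 Influence Functions

The influence function $\psi(x)$ is the derivative of the metric as $P_0$ moves toward the point mass at $x$. Table 2 restates its closed forms (WUC, Proposition 4).

| Metric | Influence function $\psi$ | Regularity condition |
|---|---|---|
| CAL | $\lvert\eta-h\rvert-\mathbb E\lvert\eta-h\rvert$ | none |
| FDR | $\frac{h}{\mathbb Eh}\big(1-\eta-\frac{\mathbb E[h(1-\eta)]}{\mathbb Eh}\big)$ | $\mathbb Eh\ge c_0$ |
| FNR | $\frac{\eta}{\mathbb E\eta}(\mu_1-h)$ | $\mathbb E\eta\ge c_0$ |
| FPR | $\frac{1-\eta}{1-\mathbb E\eta}(h-\mu_0)$ | $1-\mathbb E\eta\ge c_0$ |
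| DA | $(h-\mu_0)\log\frac{\mu_0(1-\mu_1)}{\mu_1(1-\mu_0)}+\lambda\big(\log\frac{1-\eta}{\eta}-\mathbb E_{P_0}\log\frac{1-\eta}{\eta}\big)$ | $\eta(x),\mu_0,\mu_1\in[c_0,1-c_0]$ |

Table 2: Influence functions. Unmarked expectations are under $P$, and $\mu_y=\mathbb E[h(X)\mid Z=y]$.

Fix $c_0\in(0,1/4]$, and call $a$ *regular* if it satisfies the condition in Table 2. The constant in (1) depends on these quantities as well.

### 2.2 Audit Statistics

**Definition 1.** An *audit statistic* is a quantity

$$T_F\triangleq\mathbb E\big[F\big(X,\psi(\cdot,X_{-j})\big)\,\big|\,S=0\big].$$

Here $j$ is a feature, and $\psi(\cdot,x_{-j})\in\mathbb R^{\mathcal X_j}$ lists the values of $\psi$ as that feature varies. We require that $F(x,\cdot)$ be 1-Lipschitz in each coordinate and that $|F(x,0)|\le1$.

The main example is the *absolute proxy score* (WUC, Definition 5):

$$\gamma_j\triangleq\mathbb E\Big[\max_{u,u'\in\mathcal X_j}|\psi(u,X_{-j})-\psi(u',X_{-j})|\;\Big|\;S=0\Big].$$

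The signed score $\mathbb E[\psi(1,X_{-j})-\psi(0,X_{-j})|S=0]$ is another. For CAL with $h\equiv0$, it is the average treatment effect functional of feature $j$. Up to scaling, the variance of $\psi$, which normalizes WUC's correction function, is also an audit statistic. So is $\|\psi-g\|_1$ for any fixed bounded candidate $g$.

**Definition 2.** Two inputs are *neighbors* if they differ in exactly one feature. For fixed $K>1$, a distribution $P$ has *overlap* if $P(x)\le KP(x')$ for all neighbors $x,x'$. These distributions form a convex set $\mathcal P$.

Some such condition is necessary, since a value of feature $j$ that is never observed still enters $\gamma_j$ with full weight. Overlap places no restriction on $\eta$.

The constants $c,C$, and those hidden in $\lesssim$, may depend on $c_0,\lambda,q,K$ and on a fixed exponent $A\ge0$. The auditor knows these parameters.

## 3. Computing Audit Statistics

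An audit statistic is a sum of Lipschitz functions of a few entries of $a$ each. We replace each function by a polynomial of degree $L$, which has an unbiased estimator. The approximation error is proportional to the size of the region on which the polynomial must be accurate. We therefore need upper bounds on the probabilities $P(x)$ that have a small sum and are rarely exceeded by much.

**Definition 3.** A function $Q\ge1/k$ is an *$L$-envelope* of $P$ if

$$\sum_x Q(x)\max\{1,P(x)/Q(x)\}^{2L}\le C_0,$$

where $C_0$ is a sufficiently large constant that does not depend on $L$ or $d$.

The next proposition turns an envelope into an estimator. Its proof is in Appendix A.2.

**Proposition 1.** *Let $a$ be regular, let $P\in\mathcal P$, and let $Q$ be a given $L$-envelope for an integer $L\ge1$. For each audit statistic and each $\ell\ge1$, there is an estimator $\widetilde T_F$ such that, with probability at least $1-e^{-\ell}$,*

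$$|\widetilde T_F-T_F|\lesssim\frac1L\min\Big\{1,\sqrt{\frac{kL}m}\Big\}+\sqrt{\frac\ell m}\Big(C+\frac{CkL}m\Big)^{L/2}.\tag2$$

## 4. Optimization and Generalization

### 4.1 Learning an Envelope

Let $M$ be the transition matrix of the walk that picks a uniform feature and changes it to a uniform different value. Let $\Pi_\tau$ be the orthogonal projection onto the eigenvectors of $M$ whose eigenvalues exceed $\tau$ in absolute value.

Under overlap, $MP$ is within a factor $K$ of $P$. Moreover, $M$ is within $\tau$ of $M\Pi_\tau$ in operator norm, and the rank of $\Pi_\tau$ is exponentially smaller than $k$. Algorithm 1 uses these two facts repeatedly, each time in the $\chi^2$ geometry of its current estimate. Here $\|\cdot\|$ is the Euclidean norm and $U$ is the uniform distribution.

> **Algorithm 1** Envelope Descent
>
> **Input:** $m$ samples, degree $L$, failure probability $\beta$.
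>
> **Initialize:** Form $\lceil\log_2k\rceil+1$ disjoint batches of the largest possible common size $n$. Set
> $$R=\max\{2,K\}^2,\quad\tau=R^{-3L},\quad H=1+\frac{8k\log(2k/\beta)}n,\quad\delta=(R^2H)^{-L},\quad Q\leftarrow U.$$
> **For each batch**, with empirical input distribution $\widehat P$:
>
> 1. Let $P'$ minimize $\|P'/\sqrt Q\|$ over $P'\in\mathcal P$, subject to $\|\Pi_\tau[(P'-\widehat P)/\sqrt Q]\|\le\delta$. If this is infeasible, let $P'=U$.
> 2. Set $Q\leftarrow(Q+P'+U)/3$.
>
> **Return:** $\overline Q=6R^2Q+2\widehat P$, using the last batch.

**Proposition 2.** *Let $P\in\mathcal P$. Each of the following holds with probability at least $1-\beta$.*

*(a) Algorithm 1 returns an $L$-envelope, provided that*

$$1\le L\le c\log\frac{d}{\log(2d+k\log(e/\beta)/m)}.$$

*(b) If $m\gtrsim kd^{-A}\log(e/\beta)$, then $2K^{2t}M^{2t}\widehat P+C/k$ is an $L$-envelope for every $L$. Here $t=\lceil A\rceil+1$ and $\widehat P$ is the empirical input distribution.*

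The proof is in Appendix A.3.

### 4.2 Generalization Bounds

We can now state the main result, which is proved in Appendix A.4.

**Proposition 3.** *Fix a metric in Table 2, a level $\beta\in(0,1)$, and a nonempty finite family $\mathcal F$ of audit statistics. Let*

$$\ell=\log\frac{e|\mathcal F|}\beta,\qquad D=\log\Big(2d+\frac{k\ell}m\Big),\qquad\Lambda=\log\Big(e+\frac k\ell\Big).$$

*There is an estimator of $a$ whose influence function $\widehat\psi$ and statistics $\widehat T_F$ satisfy the following, for every regular $a$, with probability at least $1-\beta$.*

*(a) For all $p\ge1$, $\ \|\widehat\psi-\psi\|_p\lesssim\varepsilon_0^{\min\{1,2/p\}}$.*

*(b) If $P\in\mathcal P$, then*

$$\max_{F\in\mathcal F}|\widehat T_F-T_F|\lesssim\frac1{\log(2+d/D)}.\tag3$$

*(c) If $P\in\mathcal P$ and $m\ge kd^{-A}\log(e/\beta)$, then*

$$\max_{F\in\mathcal F}|\widehat T_F-T_F|\lesssim\frac{\log(1+\sqrt\Lambda\,\varepsilon_0)}\Lambda\le\frac{\varepsilon_0}{\sqrt\Lambda}.\tag4$$

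Part (a) contains (1). It needs neither overlap nor the auxiliary assumptions (20)–(22) in WUC's proof, and its constant does not depend on $q$. It follows quickly from an inequality of Agrawal (2020). The main gain is in parts (b) and (c).

The next proposition, proved in Appendix B, gives the corresponding lower bounds.

**Proposition 4.** *Let $\mathcal X=\{0,1\}^d$ with $d$ sufficiently large, and let $h(x)=x_2$. Fix $K>1$ and a metric in Table 2, with $\lambda>0$ for DA. For every estimator, each inequality below holds with probability at least $1/3$ under some regular law.*

*(a) For $p\ge1$, $\ \|\widehat\psi-\psi\|_p\gtrsim\min\{1,k/m\}^{1/\max\{2,p\}}$.*

*(b) $|\widehat\gamma_1-\gamma_1|\gtrsim d^{-1}\log(1+\sqrt{kd/m})$.*

*(c) If $m\le kd^{-C\log d}$, then $|\widehat\gamma_1-\gamma_1|\gtrsim1/\log\big(2+d/\log(k/m)\big)$.*

*The law can be chosen with overlap, except in (a) when $p>2$.*

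For the family of $d$ absolute proxy scores and fixed $\beta$, we have $\Lambda\asymp d$. We also have $D\asymp\log(k/m)$ when $m\le k/d$. Substituting these values gives the following.

**Corollary 1.** *For binary features with overlap and fixed $\beta<1/3$, the minimax $(1-\beta)$-quantile of $\max_j|\widehat\gamma_j-\gamma_j|$, in the worst case over $h$ and with $\lambda>0$ for DA, has order*

$$\frac{\log(1+\sqrt{kd/m})}d\quad\text{if }m\ge kd^{-A},\qquad\frac1{\log\big(2+d/\log(k/m)\big)}\quad\text{if }m\le kd^{-C\log d}.$$

*In particular, for each sufficiently small $\epsilon$ and all $d\ge d_0(\epsilon)$, the number of samples needed for accuracy $\epsilon$ lies between $k^{1-e^{-c/\epsilon}}$ and $k^{1-e^{-C/\epsilon}}$.*

## 5. Discussion

Learning an influence function takes order $k$ samples even under overlap, whereas the statistics that an audit reports take polynomially fewer. Several questions remain open. Between the two ranges of Corollary 1, we only know that the error lies between $(\log d)/d$ and $1/\log d$, up to constants. Our lower bounds concern absolute scores, and signed scores may be easier. The constants are large, and we claim no practical gain for small $d$. Finally, the estimates $\widetilde T_F$ use only $O(d)$ convex programs and local polynomial approximations, but we do not claim that fitting a single law to them is computationally efficient.

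## Appendix A. Proofs

### A.1 A Common Form for the Metrics

We use McShane's theorem: a real Lipschitz function on a subset of $\mathbb R^r$ extends to $\mathbb R^r$ with the same constant. A bound on its values can be preserved by truncation.

By Table 2, every regular law satisfies

$$\psi(x)=\Psi(x,\eta(x),\theta),\qquad P_0(x)=P(x)\,w(\eta(x),\theta),\qquad\theta=\sum_xP(x)\,\Theta(x,\eta(x)),\tag5$$

for known functions $\Psi,w,\Theta$ and a vector $\theta$ of dimension at most four. For DA, $\theta$ lists the means of $\eta$, $h\eta$, $h(1-\eta)$ and $(1-\eta)\log\frac{1-\eta}\eta$, and $w=(1-\eta)/(1-\mathbb E\eta)$. For the other metrics, $w=1$.

Regularity keeps all denominators and all arguments of logarithms away from zero. Hence these functions are bounded and Lipschitz in $(\eta,\theta)$, uniformly in $x$, and we extend them to all arguments. Then (5) defines $\psi'$ and $T_F'$ for an arbitrary law $a'$, with the convention $\eta'(x)=1/2$ when $P'(x)=0$.

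**Lemma 1.** *Let $a$ be regular and let $\mathsf H(a,a')=\|\sqrt a-\sqrt{a'}\|$. Then $\|\psi'-\psi\|_2\lesssim\mathsf H(a,a')$. If $P\in\mathcal P$, then also $|T_F'-T_F|\lesssim\mathsf H(a,a')$ for every audit statistic.*

*Proof.* Put $v=\sqrt{a(x,\cdot)}$ and $v'=\sqrt{a'(x,\cdot)}$. If both are nonzero, then

$$\sqrt{P(x)}\,|\eta(x)-\eta'(x)|\le2\|v\|\,\Big\|\frac v{\|v\|}-\frac{v'}{\|v'\|}\Big\|\le4\|v-v'\|.$$

The inequality between the outer terms also holds if either vector is zero. Thus $\sum_xP(\eta-\eta')^2\le16\mathsf H^2$. Also $\sum_x|P-P'|\le2\mathsf H$, so $\|\theta-\theta'\|\lesssim\mathsf H$. The first claim follows from (5) and $P_0\lesssim P$.

For the second claim, let $I(x)$ be the *line* of inputs that agree with $x$ outside feature $j$. Then

$$|T_F'-T_F|\lesssim\sum_x|P-P'|+\|\theta-\theta'\|+\sum_xP(x)\sum_{x'\in I(x)}|\eta(x')-\eta'(x')|.$$

By overlap, the last term is at most $qK\sum_xP|\eta-\eta'|\lesssim\mathsf H$. □

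### A.2 Proof of Proposition 1

We recall the multivariate Jackson theorem (Newman and Shapiro, 1964): a 1-Lipschitz function on $[-1,1]^r$ is uniformly within $C_r/L$ of a polynomial of total degree at most $L$.

**Lemma 2.** *Let $f:\mathbb R^r\to\mathbb R$ be 1-Lipschitz for $\|\cdot\|_\infty$, with $f(0)=0$. There is a polynomial $p$ of degree at most $L$, whose coefficients have absolute sum at most $C^L$, such that*

$$|f(v)-p(v)|\le\frac CL\big(1+\|v\|_\infty^L\big)\quad\text{for all }v\in\mathbb R^r.$$

*Here $C$ depends only on $r$.*

*Proof.* For $B\ge1$, let $p_0$ be the Jackson approximation of $v\mapsto f(Bv)/B$. It is bounded on the cube by a constant independent of $B$. Its tensor Chebyshev expansion therefore has at most $(L+1)^r$ bounded coefficients, and each basis polynomial that occurs has absolute coefficient sum at most $3^L$. So the absolute coefficient sum of $p_0$ is at most $C_*^L$, with $C_*\ge1$ independent of $B$.

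Take $B=4C_*$ and $p(v)=Bp_0(v/B)$. For $\|v\|_\infty\le B$, the error is at most $BC_r/L$. For $\|v\|_\infty>B$, both $|f(v)|$ and $|p(v)|$ are at most $BC_*^L(\|v\|_\infty/B)^L=B4^{-L}\|v\|_\infty^L$. □

*Proof of Proposition 1.* Since $T_F$ is bounded, we may assume $\ell\le cm$. Failure probability $Ce^{-\ell}$ suffices, because we can increase $\ell$ by a constant.

**1. Reduction.** It is enough to prove (2) for quantities

$$T=\sum_xP(x)\,G(x,\eta|_{I(x)}),$$

where $G$ is known, bounded, and Lipschitz in its second argument. Indeed, each coordinate of $\theta$ has this form, so half of the data gives an estimate $\widetilde\theta$. Substituting $\widetilde\theta$ into $\Psi$ and $w$ changes $T_F$ by $O(\|\widetilde\theta-\theta\|)$. It leaves a quantity of the same form, which we estimate from the other half.

Write $T=\sum_If_I(a_I)$. The sum is over the lines in direction $j$, and $a_I\in\mathbb R^{2|I|}$ is the restriction of $a$ to $I\times\{0,1\}$. Let $P_I$ and $Q_I$ be the sums of $P$ and $Q$ over $I$. For vectors satisfying overlap on $I$, we have $P_I\le qKP(x)$ and

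$$P(x)|\eta(x)-\eta'(x)|\le|a(x,1)-a'(x,1)|+|P(x)-P'(x)|.$$

So $f_I$ is $C$-Lipschitz on these vectors, and we extend it to $\mathbb R^{2|I|}$. With $u_I=\max\{1,P_I/Q_I\}$, Jensen's inequality gives

$$\sum_IQ_Iu_I^{2L}\le C_0.\tag6$$

**2. The estimator.** Draw two independent batches with Poisson sizes of mean $n=m/16$. The available data suffice except with probability $e^{-cm}$. In each batch, the counts are independent Poisson variables with means $na(x,y)$.

Set $a_I^\circ=0$ if $nQ_I\le L$. Otherwise, let $a_I^\circ$ be the first-batch counts on $I$ divided by $n$. Define

$$\Delta_I=C_1\min\{Q_I,\sqrt{LQ_I/n}\},\qquad v_I=(a_I-a_I^\circ)/\Delta_I.$$

For a large constant $C_1$,

$$\mathbb E\|v_I\|_\infty^{2L}\le u_I^{2L}.\tag7$$

This is immediate when $nQ_I\le L$. Otherwise it follows from $L/n\le\sqrt{LQ_I/n}$ and the moment bound $(\mathbb E|N-\mu|^{2L})^{1/(2L)}\lesssim\sqrt{L\mu}+L$ for $N\sim\mathrm{Poi}(\mu)$.

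Apply Lemma 2, up to a constant rescaling, to $v\mapsto[f_I(a_I^\circ+\Delta_Iv)-f_I(a_I^\circ)]/\Delta_I$. Call the resulting polynomial $p_I$.

For $N\sim\mathrm{Poi}(n\alpha)$ and a real number $\alpha^\circ$, define $g_i(N)$ by

$$\sum_ig_i(N)\frac{s^i}{i!}=e^{-\alpha^\circ s}(1+s/n)^N.$$

This series has mean $e^{(\alpha-\alpha^\circ)s}$. The product of its values at $s$ and $s'$ has mean $e^{(\alpha-\alpha^\circ)(s+s')+\alpha ss'/n}$. Comparing coefficients gives $\mathbb Eg_i=(\alpha-\alpha^\circ)^i$ and

$$\mathbb Eg_i^2=\sum_{l=0}^i\binom il^2l!\,(\alpha/n)^l(\alpha-\alpha^\circ)^{2(i-l)}\le\big((\alpha-\alpha^\circ)^2+i\alpha/n\big)^i.\tag8$$

Using these estimators on the second batch, monomial by monomial, gives a conditionally unbiased estimator $\phi_I$ of $\Delta_Ip_I(v_I)$. The $\phi_I$ are independent across lines.

**3. Bias.** By Lemma 2 and (7),

$$\Big|\sum_I\mathbb E[f_I(a_I^\circ)+\phi_I]-T\Big|\lesssim\frac1L\sum_I\Delta_Iu_I^L\lesssim\frac1L\min\{1,\sqrt{kL/n}\}.$$

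The last step uses (6) and the Cauchy–Schwarz inequality.

**4. Fluctuations.** Since $Q_I\ge1/k$, we have $LP_I/(n\Delta_I^2)\le u_I(1+kL/n)$. By (8), the estimator of each monomial in $v_I$ has conditional second moment at most

$$\big(1+\|v_I\|_\infty^2+u_I(1+kL/n)\big)^L.$$

Minkowski's inequality, the coefficient bound and (7) give $\mathbb E\phi_I^2\le\Delta_I^2u_I^{2L}(C+CkL/n)^L$. Using $\Delta_I^2\lesssim LQ_I/n$ and (6), and enlarging $C$,

$$\sum_I\mathbb E\phi_I^2\le V\triangleq n^{-1}(C+CkL/n)^L.$$

Let $\bar\phi_I$ be $\phi_I$ truncated to $[-\sqrt{V/\ell},\sqrt{V/\ell}]$, and output $\sum_I[f_I(a_I^\circ)+\bar\phi_I]$. Truncation changes the mean by at most $\sqrt{V\ell}$. By Bernstein's inequality, $\sum_I\bar\phi_I$ is within $C\sqrt{V\ell}$ of its mean except with probability $2e^{-\ell}$.

Finally, $\sum_If_I(a_I^\circ)$ is $C/n$-Lipschitz in each first-batch count. Consider the Doob martingale increment for a count $N$ of mean $\mu$, and let $N'$ be an independent copy of $N$. By symmetrization, for $|s|\le n/C$, the conditional moment generating function of the increment is at most

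$$\mathbb E\cosh\big(sC(N-N')/n\big)=e^{2\mu(\cosh(sC/n)-1)}\le e^{2\mu s^2C^2/n^2}.$$

The means sum to $n$. A Chernoff bound therefore gives deviation $O(\sqrt{\ell/n})$ except with probability $2e^{-\ell}$. Adding the errors proves (2). □

### A.3 Proof of Proposition 2

**Lemma 3.** *For all $x,x'$, we have $\Pi_\tau(x,x)\le2e^{-d\tau^2/2}$ and $M^{2t}(x,x')\le C_td^{-t}$.*

*Proof.* We have $M=d^{-1}\sum_jM_j$, where $M_j$ acts on the $j$th tensor factor as a symmetric stochastic matrix of trace zero. A uniformly chosen eigenvalue $\xi$ of $M$ is thus an average of $d$ independent centered variables in $[-1,1]$. Hoeffding's inequality gives $\Pr(|\xi|>\tau)\le2e^{-d\tau^2/2}$, and hence $\mathbb E\xi^{2t}\le C_td^{-t}$.

Relabelings of feature values commute with $M$ and act transitively on $\mathcal X$. So $\Pi_\tau$ and $M^{2t}$ have constant diagonals, equal to $\Pr(|\xi|>\tau)$ and $\mathbb E\xi^{2t}$ respectively. Since $M^{2t}$ is positive semidefinite, its diagonal bounds all its entries. □

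*Proof of Proposition 2(a).* Put $D_0=\log(2d+k\log(e/\beta)/m)$. The hypothesis says $d/D_0\ge e^{L/c}$. For small $c$, this forces $d$ to be large and $m\ge ke^{-D_0}\ge\sqrt k$. Thus $n\asymp m/d$ and $\log(R^2H)\lesssim D_0$. Decreasing $c$ if needed, we obtain

$$\log(6H)+2L\log(R^2H)\le dR^{-6L}/2,\qquad\text{that is,}\qquad6He^{-d\tau^2/2}\le\delta^2.\tag9$$

**1. The true distribution is feasible.** In every round, $Q\in\mathcal P$ and $Q\ge1/(3k)$. Condition on the earlier batches. Then $\Pi_\tau[\widehat P/\sqrt Q]$ is an average of $n$ i.i.d. vectors, and by Lemma 3 each has squared norm at most $\sigma^2=6ke^{-d\tau^2/2}$.

The expected distance of this average from its mean is at most $\sigma/\sqrt n$. By the bounded differences inequality, except with probability $\beta/(2k)$,

$$\|\Pi_\tau[(\widehat P-P)/\sqrt Q]\|^2\le\frac{\sigma^2}n\Big(1+\sqrt{2\log(2k/\beta)}\Big)^2\le6He^{-d\tau^2/2}.$$

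There are at most $k$ rounds. By (9), $P$ is feasible in all of them with probability at least $1-\beta/2$. We work on this event.

**2. One round.** Let $\chi=\|P/\sqrt Q\|$ and $f=(P-P')/\sqrt Q$. Feasibility and minimality give $\|\Pi_\tau f\|\le2\delta$ and $\|f\|\le2\chi$. Hence, for every integer $t\ge1$,

$$\|M^tf\|^2\le4\delta^2+4\tau^{2t}\chi^2.$$

Both $P/\sqrt Q$ and $P'/\sqrt Q$ change by a factor of at most $K^{3/2}\le R$ between neighbors. Therefore, pointwise,

$$M^tf\ge(R^{-t}P-R^tP')/\sqrt Q.$$

On the set $E_t=\{P>2R^{2t}P'\}$, the right side is at least $R^{-t}P/(2\sqrt Q)$. Squaring and summing gives

$$\sum_{x\in E_t}\frac{P(x)^2}{Q(x)}\le16R^{2t}(\delta^2+\tau^{2t}\chi^2).\tag{10}$$

**3. Contraction.** The updated distribution is at least $P'/3$ and at least $Q/3$. Use the first bound outside $E_1$ and the second on $E_1$. By (10), the next value of $\chi^2$ is at most

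$$6R^2+48R^2(\delta^2+\tau^2\chi^2)\le54R^2+\chi^2/2.$$

Initially $\chi^2\le k$. At the start of the last round, therefore, $\chi^2\le108R^2+1$.

**4. Higher moments.** Let $Q$ and $P'$ be those of the last round, before the update. The output satisfies $\overline Q\ge2R^2P'+Q+U+2\widehat P$. Put $u=P/\overline Q$.

By Chernoff's bound, with probability at least $1-\beta/2$, we have $2\widehat P(x)\ge P(x)$ whenever $P(x)\ge8\log(2k/\beta)/n$. Since $\overline Q\ge1/k$, it follows that $u\le H$ everywhere.

For $t\ge1$, the layer $\{R^{2(t-1)}<u\le R^{2t}\}$ is contained in $E_t$. It is empty unless $R^{2t}\le R^2H$. On this layer, $\overline Qu^{2L}\le R^{2t(2L-2)}P^2/Q$. Applying (10) to each layer,

$$\sum_x\overline Q\max\{1,u\}^{2L}\le6R^2+2+16\sum_{t\ge1:\,R^{2t}\le R^2H}R^{4Lt}(\delta^2+\tau^{2t}\chi^2).$$

The terms $R^{4Lt}\delta^2$ sum to at most $2(R^2H)^{2L}\delta^2=2$. The terms $R^{4Lt}\tau^{2t}=R^{-2Lt}$ sum to at most $1$. The total is bounded independently of $L$ and $d$. □

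*Proof of Proposition 2(b).* By Lemma 3, $M^{2t}\widehat P(x)$ is an average of $m$ i.i.d. variables in $[0,C_td^{-t}]$. Its mean is at least $K^{-2t}P(x)$. If $P(x)>C/k$, Chernoff's bound shows that it falls below half its mean with probability at most

$$\exp\Big(-\frac{Cmd^t}{8C_tK^{2t}k}\Big)\le\frac\beta k$$

for large $C$. So, with probability at least $1-\beta$, the proposed function dominates $P$ everywhere. Its sum is $2K^{2t}+C$. □

### A.4 Proof of Proposition 3

Agrawal (2020, Theorem I.3) proves the following. For the empirical law $\bar a$ of $m$ i.i.d. samples from a law $a$ on $r$ symbols,

$$\mathbb Ee^{s\mathrm D_{\mathrm{KL}}(\bar a\|a)}\le(1-s/m)^{-(r-1)}\qquad(0\le s<m).$$

Take $r=2k$ and $s=m/2$, and use $\mathsf H^2\le\mathrm D_{\mathrm{KL}}$. Markov's inequality gives

$$\Pr\big(\mathsf H(\bar a,a)>2\varepsilon_0\big)\le4^ke^{-2k}\beta^2\le\beta/3.\tag{11}$$

*Proof.* We first construct up to two sets of estimates. For each set, half of the data gives an envelope by Proposition 2, and the other half is used in Proposition 1. A union bound over $\mathcal F$ gives (2) for all $F$ except with probability $\beta/3$. Only constants are affected by the splitting. The constant $c$ below is chosen sufficiently small.

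**1. Estimates for (3).** Take $L=\lfloor c\log(d/D)\rfloor$. If $L<1$, the right side of (3) is bounded below by a constant, and no estimate is needed.

Otherwise Proposition 2(a) applies. We have $\ell/m\le e^D/k$, $\,1+kL/m\le e^{2D}$ and $LD\le cd$. The second term in (2) is therefore at most $k^{-1/2}e^{CLD}\le2^{-d/4}\lesssim1/L$. The total error is $O(1/L)$, as (3) requires.

**2. Estimates for (4).** Suppose $m\ge kd^{-A}\log(e/\beta)$. Let $y=k\Lambda/m$, so that $y\le\Lambda\varepsilon_0^2$, and take $L=\lfloor c\Lambda/\log(e+y)\rfloor$. We use the elementary relation

$$\log(1+\sqrt y)\asymp\min\{1,\sqrt y\}\log(e+y).\tag{12}$$

If $L\ge1$, use Proposition 2(b). In this case $y\le e^{c\Lambda}$, $\,\ell\le2ke^{-\Lambda}$ and $(C+CkL/m)^{L/2}\le e^{\Lambda/4}$. The second term in (2) is at most

$$C\sqrt y\,e^{-\Lambda/4}\lesssim\min\{1,\sqrt y\}/\Lambda.$$

By (12), both terms in (2) are $O(\Lambda^{-1}\log(1+\sqrt y))$, as (4) requires.

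If $L=0$, then $\Lambda\lesssim\log(e+\Lambda\varepsilon_0^2)$. By (12), the right side of (4) is at least a constant times $\min\{1,\varepsilon_0\}$. We construct no estimate in this case.

**3. The fitted law.** Choose any regular law $\widehat a$ with overlap such that $\mathsf H(\widehat a,\bar a)\le2\varepsilon_0$ and its statistics agree with the constructed estimates within their error bounds. If there is none, take $\widehat a=\bar a$, with $\widehat\psi$ defined by (5).

Outside the event in (11), $\mathsf H(\widehat a,a)\le4\varepsilon_0$ in either case. Lemma 1 then gives (a) for $p\le2$. For $p>2$, boundedness gives $\|\widehat\psi-\psi\|_p\lesssim\|\widehat\psi-\psi\|_2^{2/p}$.

If $P\in\mathcal P$, then $a$ itself meets all the requirements with probability at least $1-\beta$. The triangle inequality gives (3) and (4) wherever estimates were constructed. The remaining case of (4) follows from Lemma 1 and boundedness. □

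## Appendix B. Proof of Proposition 4

### B.1 A Family of Laws

Write $x=(x_1,x_2,v)$ with $v\in\mathcal V=\{0,1\}^{d-2}$, and let $k'=k/4$. For a distribution $\bar P$ on $\mathcal V$ and a function $s:\mathcal V\to[-\frac12,\frac12]$, set

$$P(x)=\frac{\bar P(v)}4,\qquad\eta(x)=\frac{1+(2x_1-1)s(v)}2.$$

Then $\mathbb Eh=\mathbb E\eta=\mu_0=\mu_1=\frac12$, so the law is regular. It has overlap if $\bar P$ does. For every metric, $P_0\ge P/2$, and $(X_2,\dots,X_d)$ has the same law under $P_0$ as under $P$.

In the order of Table 2, the influence functions are

$$|\eta-h|-\mathrm{const},\quad h(1-2\eta),\quad\eta(1-2h),\quad(1-\eta)(2h-1),\quad\lambda\log\tfrac{1-\eta}\eta-\mathrm{const}.$$

In each case, $\psi(0,1,v)-\psi(1,1,v)$ has the sign of $s(v)$ and magnitude at least $c|s(v)|$. Moreover,

$$\gamma_1=\sum_v\bar P(v)\,g(s(v)),\qquad g(s)=\begin{cases}4\lambda\operatorname{artanh}|s|&\text{for DA},\\|s|&\text{otherwise}.\end{cases}$$

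**Lemma 4.** *For $0<\alpha\le\frac12$ and all $L$ above a constant, there are probability measures $\pi_\pm$ on $[-\alpha,\alpha]$ with equal moments up to order $L$ and $\int g\,d(\pi_+-\pi_-)\gtrsim\alpha/L$.*

*Proof.* The best uniform approximation of $|s|$ on $[-\alpha,\alpha]$ by polynomials of degree $L$ has error of order $\alpha/L$ (Bernstein, 1914). The function $\operatorname{artanh}|s|-|s|$ has a bounded second derivative, so Jackson's theorem approximates it within $O(\alpha^2/L^2)$. Thus $g$ is at distance at least $c\alpha/L$ from these polynomials.

The Hahn–Banach and Riesz theorems give a signed measure of total variation $2$ that annihilates these polynomials and integrates $g$ to twice that distance. Take its positive and negative parts. □

For parts (b) and (c), we use the standard two-prior argument. Suppose that:

- an auxiliary experiment yields $m$ i.i.d. samples except with probability $0.05$;
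- its mixture laws under two priors are within $0.01$ in total variation;
- under the two priors, $\gamma_1$ lies on opposite sides of an interval of length $2\epsilon$, each with probability at least $0.99$.

Thresholding an estimator at the midpoint of the interval gives a test between the priors. So, for some law, the estimator errs by at least $\epsilon$ with probability at least $0.495-0.06>1/3$.

### B.2 Proof of Part (a)

Give mass $\varrho\le1/k'$ to every $v$ except one, which receives the remainder. On those $k'-1$ points, let $s(v)=\pm\alpha$ with independent uniform signs, and let $s=0$ at the remaining point.

Flipping one sign changes the sample law by $O(m\varrho\alpha^2)$ in KL divergence. If $m\varrho\alpha^2\le c$, Pinsker's inequality shows that any procedure misjudges each sign with probability at least $0.45$. With probability at least $1/3$, it then misjudges a tenth of the signs.

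Apply this to the signs of $\widehat\psi(0,1,v)-\widehat\psi(1,1,v)$. We obtain $\|\widehat\psi-\psi\|_p\gtrsim\alpha(k\varrho)^{1/p}$. For $p\le2$, take $\varrho=1/k'$ and $\alpha=c\min\{1,\sqrt{k/m}\}$. For $p>2$, take $\varrho=\min\{1/k',1/m\}$ and $\alpha=c$. □

### B.3 Proof of Part (b)

Let $\bar P$ be uniform, and draw a Poisson number of samples with mean $8m$. There are fewer than $m$ with probability at most $e^{-49m/16}<0.05$. Put

$$\nu=\frac{8m}{k'},\qquad y=\frac d\nu,\qquad\alpha=\frac12\min\{1,\sqrt y\},\qquad L=\Big\lceil\frac{Cd}{\log(e+y)}\Big\rceil.$$

Since $\log(e+y)\lesssim d$, Lemma 4 applies when $C$ is large. Under the two priors, draw the values $s(v)$ independently from $\pi_+$ or from $\pi_-$.

At one point $v$, the likelihood ratio against $s=0$ is $\mathcal L_s=(1+s)^{N_+}(1-s)^{N_-}$. Here $N_\pm$ count the samples at $v$ with $(2X_1-1)(2Z-1)=\pm1$. Under $s=0$, these counts are independent $\mathrm{Poi}(\nu/2)$ variables, so $\mathbb E_0\mathcal L_s\mathcal L_{s'}=e^{\nu ss'}$. Expanding the exponential and using the matched moments,

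$$\mathbb E_0\Big(\int\mathcal L_s\,d(\pi_+-\pi_-)\Big)^2\le4\sum_{i>L}\frac{(\nu\alpha^2)^i}{i!}\lesssim(e+y)^{-L/2}\le e^{-Cd/2}.$$

The middle step uses $e\nu\alpha^2/L\le(e+y)^{-1/2}$, which holds for large $C$. Summing over $v$, the total variation distance between the mixtures is $O(ke^{-Cd/4})=o(1)$.

The prior means of $\gamma_1$ differ by at least $c\alpha/L$. Its standard deviations are $O(\alpha/\sqrt k)=o(\alpha/L)$. By (12), $\alpha/L\asymp d^{-1}\log(1+\sqrt{kd/m})$. Chebyshev's inequality and the two-prior argument finish the proof. □

### B.4 Proof of Part (c)

The priors below match only $L\asymp\log J$ moments on most inputs. Rare regions of raised probability then cancel the remaining moments up to order $J$. The regions must be raised in a way that preserves overlap and keeps the likelihood polynomial.

**1. Parameters.** In this section, let $D=\log(k/m)$, so that $D\ge C(\log d)^2$. For a large constant $C_1$, set

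$$J=\Big\lceil\frac{C_1d}D\Big\rceil,\quad H=J^3,\quad t=\Big\lceil\frac{\log H}{\log K}\Big\rceil,\quad r=\Big\lfloor\frac d{J^2}\Big\rfloor,\quad\Gamma=(1+J^2)^t.$$

Then $C_1\le J\le d$ and $\log\Gamma\lesssim(\log J)^2$. Choose $L=\lceil C_2\log J\rceil$, with $C_2$ depending only on $K$, so that $\rho\triangleq4J^{-L}$ satisfies

$$\rho H\Gamma\le1/J.\tag{13}$$

Let $V_i$ be the size of a Hamming ball of radius $i$ in $\mathcal V$. Since $V_{i+1}\le(1+\frac d{i+1})V_i$, we have $V_{r+t}\le\Gamma V_r$. Also $\log V_r\le dJ^{-2}\log(eJ^2)\le2D/C_1$. For large $C_1$ and $C$, therefore,

$$V_{r+t}\le e^{D/4},\qquad32H\le e^{D/4}.\tag{14}$$

A set of $\lceil k'/V_r\rceil$ independent uniform balls of radius $r$ leaves at most a fraction $1/e$ of $\mathcal V$ uncovered in expectation. Fix a choice that covers at least half of $\mathcal V$, and assign each covered point to one ball containing it. This gives disjoint blocks $B_i$, of which we discard the empty ones. Their radius-$t$ neighborhoods $B_i^+$ satisfy $|B_i^+|\le V_{r+t}$ and $\sum_i|B_i^+|\le2\Gamma k'$.

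**2. Laws with overlap.** Give block $i$ parameters $b_i\in[1,H]$ and $\zeta_i\in[-b_i/2,b_i/2]$. Let $\mathcal I$ be a random set that contains each $i$ independently with probability $(b_i-1)/(H-1)$. Define

$$W(v)=\mathbb E_{\mathcal I}\max\Big(\{1\}\cup\{HK^{-\operatorname{dist}(v,B_i)}:i\in\mathcal I\}\Big).$$

This function has three properties:

- It lies in $[1,H]$ and changes by a factor of at most $K$ between neighbors, because each function being averaged does.
- $W(v)$ is affine in each $b_i$, and it does not depend on $b_i$ unless $v\in B_i^+$.
- $W\ge b_i$ on $B_i$.

Set $\bar P\propto W$. Set $s(v)=\zeta_i/W(v)$ on $B_i$, and $s=0$ outside the blocks. The resulting law belongs to the family of Section B.1 and has overlap.

**3. Priors.** We use the extremal property of the Chebyshev polynomial $\mathsf T_J$: a polynomial of degree at most $J$ that is bounded by $1$ on $[-1,1]$ is bounded by $|\mathsf T_J|$ outside that interval. For every polynomial $p$ of degree at most $J$, this gives

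$$|p(1)|\le\mathsf T_J\Big(1+\frac{2(J-1)}{J^3-J}\Big)\sup_{[J,H]}|p|\le\cosh(2)\sup_{[J,H]}|p|.$$

The second inequality holds because the argument of $\mathsf T_J$ is at most $1+2/J^2\le\cosh(2/J)$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[J,H]$ of total variation at most $4$ with $\int p\,d\sigma=p(1)$ for all such $p$. Let $\omega(db)=\delta_1(db)-b^{-L}\sigma(db)$, where $\delta_1$ is the unit mass at $1$. Then

$$\int b^l\,d\omega=0\qquad(L\le l\le L+J).\tag{15}$$

Take $\pi_\pm$ from Lemma 4 with $\alpha=1/2$. Under the prior indexed by $\pm$, generate the parameters of the blocks independently, as follows. Draw $b$ from $|\omega|$, normalized to a probability measure. Draw $\xi$ from $\pi_\pm$ if $b$ lies in the positive part of $\omega$, and from $\pi_\mp$ otherwise. Put $\zeta=b\xi$.

Under both priors, $\Pr(b\ne1)\le\rho$. Furthermore,

$$\mathbb E_+b^l\zeta^j-\mathbb E_-b^l\zeta^j=\frac{\int b^{l+j}d\omega}{\int d|\omega|}\int\xi^j\,d(\pi_+-\pi_-)=0\qquad(l+j\le J).\tag{16}$$

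Indeed, the second factor vanishes if $j\le L$, and the first vanishes by (15) if $j>L$.

**4. Indistinguishability.** Draw $n=8Hm$ independent uniform proposals from $\mathcal X$. For a proposal $(x_1,x_2,v)$, report the label $z\in\{0,1\}$ with probability

$$\frac{W(v)+(2z-1)(2x_1-1)W(v)s(v)}{2H},$$

and report "discarded" with probability $1-W(v)/H$. The observer sees all proposals and all reports.

The retained pairs are i.i.d. from the law in Step 2. Each proposal is retained with probability at least $1/H$. By Chernoff's bound, fewer than $m$ are retained with probability at most $e^{-49m/16}<0.05$.

Condition on the proposals. Since $Ws=\zeta_i$ on $B_i$, the probability of any sequence of reports is a polynomial in the block parameters. Its total degree in $(b_i,\zeta_i)$ is at most the number of proposals with $v\in B_i^+$. If all these numbers are at most $J$, then independence and (16) show that the two conditional mixture laws coincide.

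By (14), the probability that some $B_i^+$ receives more than $J$ proposals is at most

$$k\,(nV_{r+t}/k')^{J+1}\le k\,(32He^{-3D/4})^{J+1}\le ke^{-DJ/2}\le ke^{-C_1d/2}=o(1).$$

This bounds the total variation distance between the mixtures.

**5. Separation.** Let $\Sigma=\frac1{k'}\sum_i|B_i|\,g(\xi_i)$, and let $\mathcal B$ be the union of the sets $B_i^+$ with $b_i\ne1$. Outside $\mathcal B$, we have $W=1$, and $s=\xi_i$ on each $B_i$. Hence $|\gamma_1-\Sigma|\lesssim H|\mathcal B|/k'$. By (13),

$$\mathbb E_\pm|\gamma_1-\Sigma|\lesssim\rho H\Gamma\le1/J.$$

By independence and (14), $\operatorname{Var}_\pm\Sigma\lesssim V_r/k'\lesssim k^{-3/4}$. Since the blocks cover at least half of $\mathcal V$,

$$\mathbb E_+\Sigma-\mathbb E_-\Sigma\ge\frac{1-2\rho}2\int g\,d(\pi_+-\pi_-)\gtrsim\frac1L.$$

For large $C_1$ and $d$, both $1/J$ and $k^{-3/8}$ are arbitrarily small multiples of $1/L$. By Markov's and Chebyshev's inequalities, the two priors place $\gamma_1$ on opposite sides of an interval of length $c/L$, each with probability at least $0.99$. Since $L\asymp\log(2+d/D)$, the two-prior argument completes the proof. □

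## References

R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 2020.

S. Bernstein. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Mathematica*, 37:1–57, 1914.

T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.

O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 2012.

Y. Han, J. Jiao, and T. Weissman. Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. In *COLT*, 2018.

Y. Hao and A. Orlitsky. Unified sample-optimal property estimation in near-linear time. In *NeurIPS*, 2019.

J. Jiao, K. Venkat, Y. Han, and T. Weissman. Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 2015.

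A. Klivans and R. Meka. Learning graphical models using multiplicative weights. In *FOCS*, 2017.

O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.

N. Linial, Y. Mansour, and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 1993.

D. J. Newman and H. S. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*, pages 208–219. Birkhäuser, 1964.

J. Tan and V. Syrgkanis. CausalSmith: a formally grounded, self-improving agentic framework for automated research in causal inference. arXiv:2607.22511, 2026.

K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. In *NeurIPS*, 2017.

G. Valiant and P. Valiant. Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. In *STOC*, 2011.

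H. Wang, B. Ustun, and F. P. Calmon (WUC). Auditing discrimination with influence functions. Manuscript.

H. Wang, B. Ustun, and F. P. Calmon. Repairing without retraining: avoiding disparate impact with counterfactual distributions. In *ICML*, 2019.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 2016.

Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*, 2019.

Z. Zeng, S. Balakrishnan, Y. Han, and E. H. Kennedy. Causal inference with high-dimensional discrete covariates. arXiv:2405.00118, 2024.
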